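# Eigenvalues outside the support in the random matrix approximation of a measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiai, Petz and Ueda approximate a compactly supported measure $\mu$ by the $n\times n$ Hermitian random matrix of norm at most $R$ whose potential is the logarithmic potential of $\mu$. We count the eigenvalues of this matrix outside the support of $\mu$. We assume that the support is an interval inside $(-R,R)$ and that the density is a positive $C^3$ function times a Jacobi weight. The count is then asymptotically normal, with mean and variance asymptotic to explicit multiples of $\log n$. The outliers converge to a determinantal process that depends only on the interval and on $R$. For the same potential at inverse temperature $\beta$, the count is asymptotic in probability to an explicit multiple of $(\log n)^2$ if $\beta<2$, and has bounded moments if $\beta>2$.

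## Introduction

Hiai, Petz and Ueda [HPU] obtained free transportation cost and logarithmic Sobolev inequalities as limits of classical inequalities on matrix spaces. Their method needs a random matrix whose eigenvalue distribution tends to a prescribed measure $\mu$. On the line, following [HMP], they put
$$Q_\mu(x)=2\int\log|x-y|\,d\mu(y)$$
and use the law $\lambda_n(Q_\mu;R)$, with density proportional to $\exp(-n\operatorname{Tr}Q_\mu(A))$ on the Hermitian matrices of norm at most $R$. Any $R$ with $\operatorname{supp}\mu\subset[-R,R]$ serves their purpose.

The potential $Q_\mu$ cancels the mean repulsion of the eigenvalues off the support as well as on it. So, to leading order, nothing keeps an eigenvalue from moving into the rest of $[-R,R]$. We ask how many eigenvalues do so, and where they go. The large deviation principle says only that their number is $o(n)$.

If a potential $Q$ has equilibrium measure $\mu$, then $Q-Q_\mu$ attains its minimum on the support. When it does so nowhere else, no eigenvalue stays at a fixed distance from the support; see [BG]. One additional minimum gives the "birth of a cut" [C]. For a nondegenerate additional minimum, and under regularity assumptions, Fan, Guionnet, Song and Wang [FGSW] proved that it receives eigenvalues if $\beta<1$ and none if $\beta>1$. For $Q=Q_\mu$ the minimum is attained on whole intervals, and these touch the support.

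The analogous planar model has been studied at $\beta=2$, where the outliers converge to Bergman point processes [BGZ, BGNW]. Ameur and Jahic [AJ] found Szegő type correlations for planar ensembles with a bounded mean number of outliers along a curve. We know of no treatment of our question on the line.

Throughout, $R>1$ and $\mu$ has the density $h(x)(1-x)^{a-1}(1+x)^{b-1}$ on $[-1,1]$, where $a,b>0$ and $h$ is positive and $C^3$. Let $N_n$ be the number of eigenvalues outside $[-1,1]$, and set
$$\kappa=\frac1{2a}+\frac1{2b}.$$

Our first result concerns $\lambda_n(Q_\mu;R)$ itself. In §5 we prove that $N_n$ is asymptotically normal, and that
$$\mathbb EN_n\sim\frac{\kappa\log n}{3\sqrt3\,\pi},\qquad \mathbb P(N_n=0)=n^{-5\kappa/72+o(1)}.$$
The outliers converge to a determinantal process independent of $h,a,b$. On intermediate scales near an endpoint, in the coordinate $x=\coth t$, the limit is stationary with kernel
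$$\frac{\sinh((s-t)/3)}{\sqrt3\,\pi\sinh(s-t)}.$$

Our second result shows that the Hermitian case is critical. In [HPU, §6.1] real symmetric matrices are offered as an alternative to Hermitian ones, but their outliers behave differently. In §4 we prove that, in probability,
$$\frac{N_n}{(\log n)^2}\longrightarrow\frac{(2-\beta)\kappa}{2\pi^2\beta}\qquad(0<\beta<2),$$
and we find the limiting density of the outliers. For $\beta>2$, every moment of $N_n$ is bounded in $n$. For the semicircle law, $N_n$ is therefore about $(\log n)^2/3\pi^2$ for real symmetric matrices, about $2\log n/(9\sqrt3\,\pi)$ for Hermitian ones, and of order one for quaternionic ones.

The main step for $\beta\ne2$ is Theorem 3.1. It says that the eigenvalues on the support act on the outliers as a grounded conductor. It also says that an outlier carries the weight $M^{1-\beta/2}$, up to powers of $\log M$ and of the number of outliers. Here $M$ is the order of the number of eigenvalues at its scale. At a fixed distance from the support, the factor $n^{1-\beta/2}$ already occurs in [FGSW]. We need it at all scales, together with the interaction of a growing number of outliers.

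Notation is fixed in §1. In §2 we prove a rigidity estimate for arbitrary edge exponents and in the presence of fixed charges. For regular analytic potentials, sharper estimates are known [BMP]. Our proof starts from an identity for weighted Lagrange polynomials used in [A, AMR]. In §3 we combine the estimate with the loop equation of Johansson [J].

For $\beta=2$ we follow the scheme of [BGNW]: a space of holomorphic functions bounds the kernel from above, and trial polynomials bound it from below. The polynomials are constructed in the Appendix by discretizing a potential, as in Totik [T]. Some consequences, including the unitary case, are collected in §6.

## 1. Preliminaries

### 1.1. Notations

Put $E=[-1,1]$, $\gamma=1/\beta-1/2$ and $\mathrm i=\sqrt{-1}$. The positive constants $C,c$, and those implied by $O$ and $\asymp$, depend only on $\mu,\beta,R$. The integer $n$ is always large.

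The potential of a measure $\nu$ is $U^\nu(z)=\int\log|z-x|\,d\nu(x)$, and $U=U^\mu=Q_\mu/2$. For $w$ in the upper half-plane $\mathbb H$, let
$$P_w(dx)=\frac{\operatorname{Im}w}{\pi|x-w|^2}\,dx.$$
We use two classical facts.

**(Z)** If $\Phi$ is holomorphic in $\mathbb H$ and $|\operatorname{Im}\Phi|\le1$, then its boundary values satisfy $\int e^{|\operatorname{Re}\Phi-\operatorname{Re}\Phi(w)|}dP_w\le C$. Moreover, $\operatorname{Re}\Phi$ and $\operatorname{Im}\Phi$ have the same variance under $P_w$. (Zygmund's theorem and Parseval's identity; see [K, Chapter V].)

**(L)** For real $c_i,x_i$ and $s>0$, the set $\{x\in\mathbb R:|\sum c_i/(x-x_i)|>s\}$ has Lebesgue measure at most $C\sum|c_i|/s$. (Loomis [L].)

### 1.2. The random matrix associated with $\mu$

Our standing assumption is that $\mu$ has the density
$$p(x)=h(x)(1-x)^{a-1}(1+x)^{b-1}\ \text{ on }E,\qquad a,b>0,\quad 0<h\in C^3(E).\tag{1.1}$$
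Then $U$ is continuous, and $|p^{(j)}|\le Cp/(1-x^2)^j$ for $j\le3$. With $a_0=\min(a,b,1)$ we also have
$$\mu([x-\varepsilon r,x+\varepsilon r])\le Cr^a\varepsilon^{a_0}\qquad(|x-1|\le r,\ 0<\varepsilon\le1).\tag{1.2}$$

For $\beta>0$ and $1<R<\infty$, we study the law on $[-R,R]^n$ with density proportional to
$$\prod_{i<j}|x_i-x_j|^\beta\prod_ie^{-\beta nU(x_i)}.\tag{1.3}$$
For $\beta=2$ this is the eigenvalue law of $\lambda_n(Q_\mu;R)$. The values $\beta=1,4$ give its real and quaternionic versions. An *outlier* is a point $x_i\notin E$.

### 1.3. Strip coordinates

The map $z=\coth\zeta$, $\zeta=t+\mathrm i\theta$, takes the strip $|\theta|<\pi/2$ conformally onto $\widehat{\mathbb C}\setminus E$. The two boundary points $u\pm\mathrm i\pi/2$ go to $\tanh u$, and
$$|z-\tanh u|=\frac{(\sinh^2(u-t)+\cos^2\theta)^{1/2}}{|\sinh\zeta|\cosh u}.\tag{1.4}$$

Let $\omega_z$ be the harmonic measure of $E$ seen from $z$. Under $\omega_z$, the variable $\sinh(u-t)/\cos\theta$ has the standard Cauchy law. For real $\tau$, the Green function is $G(z,\coth\tau)=\log|\coth\frac{\zeta-\tau}2|$. If $G(z,y)=0$ for $y\in E$, then
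$$\int\log|x-y|\,d\omega_z(x)=\log|z-y|+G(z,y)-G(z,\infty).\tag{1.5}$$

Let $\coth t_R=R$ and $T=\{t\in\mathbb R:|t|\ge t_R\}$. The outliers are the points $\coth\tau$ for $\tau$ in a random set $Y_n\subset T$. Put
$$g(t)=\log\coth\frac{|t|}2,\qquad V_Y(t)=\sum_{\tau\in Y}g(t-\tau),\qquad M(t)=n\min(e^{-2at},e^{2bt}).$$
We have $np(x)(1-x^2)\asymp M(u)$ at $x=\tanh u$. The interval $\{M\ge1\}$ has length $\kappa\log n$.

### 1.4. Gases with fixed charges

Let $I$ be $E$ or $[-R,R]$, let $z_1,\dots,z_k\in\mathbb C$, and put $m=n-k$ and $W(z)=e^{-nU(z)}\prod_j|z-z_j|$. The *gas on $I$ with fixed charges $z_j$* has density $\mathcal D/\mathcal Z$ on $I^m$, where
$$\mathcal D(x_1,\dots,x_m)=\prod_{i<j}|x_i-x_j|^\beta\prod_iW(x_i)^\beta .$$
Define
$$\varphi(z)=\sum_i\log|z-x_i|+\log W(z),\qquad \varphi_i=\sum_{j\ne i}\log|x_i-x_j|+\log W(x_i),$$
$$\rho(z)=\frac m{\mathcal Z}\int_{I^{m-1}}\mathcal D(x_1,\dots,x_{m-1},z)\,dx_1\cdots dx_{m-1}\qquad(z\in\mathbb C).$$
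On $I$, the function $\rho$ is the one-point density.

Replacing $x_i$ by $z$ multiplies $\mathcal D$ by $e^{\beta(\varphi(z)-\varphi_i)}|z-x_i|^{-\beta}$. Hence, as in [A], for every function $A\ge0$,
$$\mathbb E\sum_iA(x_i)\frac{e^{\beta(\varphi(z)-\varphi_i)}}{|z-x_i|^\beta}=\rho(z)\int_IA(x)\,dx.\tag{1.6}$$

### 1.5. Conditional intensity

Given $Y_n=Y$, the remaining points of (1.3) form the gas on $E$ with fixed charges $\coth\tau$, $\tau\in Y$. Write $\rho_Y$ for its function $\rho$, with $\rho_Y=0$ if $\#Y=n$. Put
$$\Pi(t\mid Y)=\rho_Y(\coth t)/\sinh^2t .$$
This is the ratio of the probability densities of $Y_n$ at $Y\cup\{t\}$ and at $Y$. Fubini's theorem gives the Georgii–Nguyen–Zessin formula [NZ]: for $\Phi\ge0$,
$$\mathbb E\sum_{\tau\in Y_n}\Phi(\tau,Y_n\setminus\{\tau\})=\mathbb E\int_T\Phi(t,Y_n)\,\Pi(t\mid Y_n)\,dt.\tag{1.7}$$

## 2. Fluctuations of the potential

We consider a gas as in §1.4 with $k\le n/2$. Conjugating a fixed charge does not change $W$ on $\mathbb R$, so we may assume $\operatorname{Im}z_j\le0$. Set
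$$\ell=n^{-1/a},\qquad w_0=1+\mathrm i\ell,\qquad P_0=P_{w_0},\qquad\langle x\rangle=|x-w_0|/\ell,\qquad a'=a+2.$$
We first construct a weighted polynomial concentrated at the right endpoint.

**Lemma 2.1.** *There is a real polynomial $q$ of degree less than $m$ such that $f=|q|W$ satisfies*
$$f(x)\le e^{C(k+1)^2}\langle x\rangle^{-a'-1-2/\beta}\quad(x\in\mathbb R),\qquad\int e^{c|\log f|/(k+1)}\,dP_0\le C.$$

*Proof.* Divide $E$, from right to left, into intervals $I_1,\dots,I_n$ of $\mu$-measure $1/n$, and pick $\alpha_j\in I_j$. Let $k'=k+k_0$, where the integer $k_0\ge1$ is chosen below. Put $\lambda_x(z)=\log(|x-z|/|w_0-z|)$. For a suitable multiple $q$ of $\prod_{j>k'}(x-\alpha_j)$,
$$\log f(x)=\sum_{j\le k}\lambda_x(z_j)+\sum_{j>k'}\Big(\lambda_x(\alpha_j)-n\int_{I_j}\lambda_x\,d\mu\Big)-n\int_{I_1\cup\dots\cup I_{k'}}\lambda_x\,d\mu .$$
We have $\lambda_x(z)\le\log2\langle x\rangle$ for $\operatorname{Im}z\le0$. So the first sum is at most $k\log2\langle x\rangle$.

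For the second sum, let $B=1+(a/a_0)\log\langle x\rangle$ and $\lambda^*=\max(\lambda_x,-B)$. The sum is at most the total variation of $\lambda^*$ on $\mathbb R$ plus $n\int(\lambda^*-\lambda_x)\,d\mu$. The variation is at most $3(B+\log2\langle x\rangle)$, because $\lambda_x$ has at most three intervals of monotonicity. For $s\ge1$, the inequality $\lambda_x(y)<-s$ implies $|x-y|\le2e^{-s}\ell\langle x\rangle$. Thus (1.2) gives
$$n\int(\lambda^*-\lambda_x)\,d\mu\le C\langle x\rangle^a\int_B^\infty e^{-a_0s}\,ds\le C.$$
Hence the second sum is at most $C'\log2\langle x\rangle$, with $C'$ independent of $k_0$.

Finally, $I_1\cup\dots\cup I_{k'}=[1-\ell',1]$ with $\ell'\asymp k'^{1/a}\ell$. The $\mu$-average of $\log|x-y|$ over this interval is at least $\log|x-w_0|-C$. This is clear if $|x-1|\ge2\ell'$, and follows from (1.2) otherwise. So the last term, with its sign, is at most $-k'\log\langle x\rangle+Ck'\log2k'$. Taking $k_0\ge C'+a'+1+2/\beta$ proves the first assertion.

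The function $\log f$ is the boundary real part of a holomorphic function in $\mathbb H$. That function has real part zero at $w_0$ and imaginary part $O(k+1)$. So (Z) gives the second assertion. ∎

Define the discrepancy and its mean oscillation by
$$D(x)=\#\{i:x_i>x\}-n\mu((x,\infty)),\qquad\operatorname{osc}_wD=\inf_{s\in\mathbb R}\|D-s\|_{L^1(P_w)} .$$
If $\chi$ is Lipschitz, vanishes at infinity and satisfies $|\chi'(x)|\le\operatorname{Im}w/|x-w|^2$, then integration by parts gives
$$\Big|\sum_i\chi(x_i)-n\int\chi\,d\mu\Big|\le\pi\operatorname{osc}_wD.\tag{2.1}$$

**Theorem 2.2.** *Let $\bar\varphi=\int\varphi\,dP_0$. There is a random variable $Z\ge0$ with $\mathbb Ee^{\beta Z/2}\le e^{C(k+1)^2}$ such that, almost surely, for all probability measures $\nu\ll P_0$ and all $w\in\mathbb H$,*
$$\|\varphi-\bar\varphi\|_{L^2(\nu)}\le Z+C(k+1)\Big(1+\Big\|\log^+\frac{d\nu}{dP_0}\Big\|_{L^2(\nu)}\Big),\tag{2.2}$$
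$$\operatorname{osc}_wD\le Z+C(k+1)\Big(1+\log\Big\|\frac{dP_w}{dP_0}\Big\|_\infty\Big).\tag{2.3}$$

*Proof.* Let $d\nu_0=\langle y\rangle^{-a'-\beta}dy/\ell$ on $I$. With $f$ from Lemma 2.1, put
$$X=\int e^{\beta\varphi}d\nu_0,\qquad s_i=f(x_i)e^{-\varphi_i}/\ell,\qquad S=\sum_is_i,\qquad Z=\log^+(X^{1/\beta}S).$$

We first bound $\varphi$ from above. Let $\omega$ be the harmonic measure of $I=[-r,r]$ seen from $w_0$. Its density is
$$\frac1{\pi\sqrt{r^2-y^2}}\operatorname{Re}\frac{\sqrt{w_0^2-r^2}}{w_0-y}.$$
This is at most $C\ell^{1/2}(1-y^2)^{-1/2}|y-w_0|^{-1}$ if $r=1$, and at most $C\ell(R^2-y^2)^{-1/2}|y-w_0|^{-2}$ if $r=R$. In both cases $\int(d\omega/d\nu_0)^\varepsilon d\omega\le C$ for $\varepsilon=1/(4a'+4\beta)$.

The total charge is zero, so $\varphi$ is subharmonic on $\widehat{\mathbb C}\setminus I$. With $c=\beta\varepsilon/(1+\varepsilon)$, subharmonicity and Hölder's inequality give
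$$\int e^{c\varphi}dP_0\le\int e^{c\varphi}d\omega\le CX^{c/\beta}.$$
Thus $\Psi_+=(\varphi-\beta^{-1}\log X)^+$ satisfies $\int e^{c\Psi_+}dP_0\le C$.

For the bound from below, expand $q(x)/\prod_i(x-x_i)$ in partial fractions:
$$f(x)e^{-\varphi(x)}=\Big|\sum_i\frac{\pm\ell s_i}{x-x_i}\Big|.$$
By (L), $P_0(fe^{-\varphi}>sS)\le C/s$. Together with Lemma 2.1, this shows that $\Psi_-=(-\varphi-\log S)^+$ satisfies $\int e^{c\Psi_-/(k+1)}dP_0\le C$ for some $c>0$.

We have $\varphi(x)-\varphi(x')\le Z+\Psi_+(x)+\Psi_-(x')$. Averaging in either variable gives
$$|\varphi-\bar\varphi|\le Z+\Psi_++\Psi_-+C(k+1).$$
Now (2.2) follows from the elementary inequality $s^2y\le Ce^s+4y(\log^+y)^2$ for $s,y\ge0$.

On $\mathbb R$, the function $\varphi$ is the real part of
$$\sum_i\log(w-x_i)+\sum_j\log(w-z_j)-n\int\log(w-x)\,d\mu(x).$$
The imaginary part is bounded and differs from $\pi D$ by at most $\pi k$. So (Z) and (2.2) give (2.3).

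It remains to estimate $Z$. Let $N=1+\sum_i\langle x_i\rangle^{-a'}$. Apply (1.6) with $A=f^\beta\langle x\rangle^{\beta(a'+1)}/\ell$ and $z=y\in I$, and integrate against $\langle y\rangle^{-a'}dy$. Since $|y-x|\le2\ell\langle x\rangle\langle y\rangle$, we obtain
$$\mathbb E\Big[X\sum_i\big(s_i\langle x_i\rangle^{a'}\big)^\beta\Big]\le e^{C(k+1)^2}\,\mathbb EN.$$
As $S\le N\max_is_i\langle x_i\rangle^{a'}$, it follows that $\mathbb E[e^{\beta Z}N^{-\beta}]\le e^{C(k+1)^2}\mathbb EN$.

On the other hand, $n\int\langle x\rangle^{-a'}d\mu\le C$. So (2.1) and (2.3) give $N\le C(Z+k+1)$. Therefore
$$\mathbb Ee^{\beta Z/2}\le e^{C(k+1)^2}\,\mathbb EN\le e^{C(k+1)^2}\big(\mathbb Ee^{\beta Z/2}\big)^{1/2}.$$
The middle term is finite because $N\le n+1$, and the required bound follows. ∎

**Corollary 2.3.** *Under the law (1.3), there is $Z_*\ge0$ with $\mathbb Ee^{\beta Z_*/2}\le C$ such that, for all $t$,*
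$$\#\{\tau\in Y_n:M(\tau)\le1\}\le C(Z_*+1),\qquad\#(Y_n\cap[t,t+1])\le C(Z_*+1+\log^+M(t)).$$

*Proof.* Take $I=[-R,R]$ and $k=0$. Let $Z_*$ be the larger of the variables $Z$ for the gas and for its mirror image. It suffices to count positive $\tau$.

The first count is at most $CN\le C(Z+1)$. For the second, let $t\ge t_R$ and $M(t)\ge1$. Apply (2.1) with $w=1+\mathrm ie^{-2t}$ to a bump that equals one on $\coth[t,t+1]$ and vanishes on $E$. Since $dP_w/dP_0\le M(t)^{1/a}$, the bound follows from (2.3). ∎

## 3. The conditional intensity of the outliers

The next theorem describes the outliers as a gas with pair interaction $\beta g$ and activity $M^{1-\beta/2}$.

**Theorem 3.1.** *Assume (1.1), $\beta>0$ and $1<R<\infty$. There are constants $C_0,C$ with the following property. Let $Y\subset T$ have $k$ points, let $t\in T\setminus Y$, and put $\Lambda=(k+2)^2\log(M(t)+3)$. If $M(t)\ge\Lambda^{C_0}$, then*
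$$\Big|\log\Pi(t\mid Y)-\Big(1-\frac\beta2\Big)\log M(t)+\beta V_Y(t)\Big|\le C\log\Lambda .$$

To prove this, we move a charge from $\coth t$ through the complex plane to a point very close to $E$. The loop equation gives the cost of the motion. At the end of the path, $\rho_Y$ can be compared with the density on $E$.

By symmetry, assume $t>0$. Write $M=M(t)$ and $\Delta=e^{-2t}$, and assume $M\ge\Lambda$. Then $k+1\le n/2$ and $\Delta/\ell=M^{1/a}$. Parametrize $E$ by $x=\tanh(t+s)$. For $1/M\le\eta\le1$ put
$$z_\eta=\coth(t+\mathrm i\arccos\eta),\qquad w_\eta=\tanh t+\mathrm i\Delta\eta .$$
By (1.1) and (1.4), each of the ratios
$$\frac{1-x^2}{\Delta},\qquad\frac{np(x)\Delta}M,\qquad\frac{|x-z_\eta|}{\Delta(\eta+|s|)},\qquad\frac{|x-w_\eta|}{\Delta(\eta+|s|)}\tag{3.1}$$
lies between $ce^{-C|s|}$ and $Ce^{C|s|}$. Also $dP_0/ds\ge cM^{-1/a}e^{-C|s|}$ and $dP_{w_\eta}/dP_0\le CM^{1/a}/\eta$.

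For a gas on $E$ with $k$ or $k+1$ fixed charges, put $\Xi=Z+\Lambda$. Theorem 2.2 then gives
$$\mathbb E\,\Xi^2\le C\Lambda^2,\qquad\operatorname{osc}_{w_\eta}D\le C\Xi,\qquad\|\varphi-\bar\varphi\|_{L^1(\nu)}\le C\Xi .\tag{3.2}$$
The last bound holds for every probability measure $\nu$ on $E$ with $d\nu/ds\le CM^2e^{-|s|}$.

Let $m,W,\mathcal D,\mathcal Z$ refer to the fixed charges $y=\coth\tau$, $\tau\in Y$. For $x_1,\dots,x_{m-1}\in E$, let
$$F=\sum_{i<m}\delta_{x_i}+\sum_y\delta_y-n\mu,$$
a measure of total mass $-1$. Define
$$\Gamma(\eta)=\log\frac m{\mathcal Z}\int_{E^{m-1}}\exp\Big(\beta\int U^Fd\omega_{z_\eta}\Big)\mathcal D(x_1,\dots,x_{m-1})\,dx .$$
By (1.5),
$$\Gamma(\eta)=\log\rho_Y(z_\eta)+\beta\sum_yG(z_\eta,y)+\beta G(z_\eta,\infty),\qquad0\le G(z_\eta,\infty)\le g(t_R).\tag{3.3}$$

**Lemma 3.2.** *For $1/M\le\eta\le1$,*
$$\Gamma'(\eta)=-\frac\beta{2\eta}+O\Big(1+\log\frac1\eta+\frac{\Lambda^C}{M\eta^2}\Big).$$

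*Proof.* Write $z=z_\eta$ and $w=w_\eta$. Expectations refer to the gas on $E$ with the fixed charges $y$ and $z$. Its potential is $\varphi(x)=U^F(x)+\log|x-z|$.

The $\eta$-derivative of the distribution function of $\omega_z$ is
$$\psi=-\frac1\pi\,\frac{\sinh s}{\sinh^2s+\eta^2},$$
and $\int|\psi|\,ds\le C(1+\log(1/\eta))$. We have
$$\Gamma'(\eta)/\beta=\mathbb E\int\varphi\,d\psi-\int\log|x-z|\,d\psi .$$
By (1.4),
$$-\int\log|x-z|\,d\psi=\int\psi\Big(\frac{\sinh s\cosh s}{\sinh^2s+\eta^2}-\tanh(t+s)\Big)ds=-\frac1{2\eta}+O\Big(1+\log\frac1\eta\Big).$$

Let $\psi_1$ be $\psi$ times a smooth cutoff with bounded derivatives, equal to one for $|s|\le\log\Lambda$ and to zero for $|s|\ge1+\log\Lambda$. The measure $d(\psi-\psi_1)$ has mass zero, and its density is $O(e^{-|s|}1_{|s|\ge\log\Lambda})$. So (3.2) gives $\mathbb E|\int\varphi\,d(\psi-\psi_1)|\le C$. It remains to estimate $\mathbb E\int\varphi\,d\psi_1$.

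Regard $v=\psi_1/(np)$ as a function of $x$, extended by zero off $E$. Put
$$v^{[1]}(x,x')=\frac{v(x)-v(x')}{x-x'},\qquad\chi(x)=\gamma v'(x)+v(x)\operatorname{Re}\frac1{x-z}.$$
Integration by parts along the vector field $(v(x_i))_i$ gives
$$\mathbb E\Big[\frac12\iint v^{[1]}\,d(F+n\mu)^{\otimes2}+\int(\chi-nvU')\,d(F+n\mu)\Big]=0 .$$
We expand this using the identities
$$n\int v^{[1]}(x,x')\,d\mu(x')=nv(x)U'(x)-\int\log|x-x'|\,d\psi_1(x'),$$
$$\frac12\iint v^{[1]}d\mu\,d\mu=\int vU'd\mu,\qquad n\int\chi\,d\mu=-\gamma\int\psi_1\,d\log p-\int\log|x-z|\,d\psi_1 .$$
The result is
$$\mathbb E\int\varphi\,d\psi_1=-\gamma\int\psi_1\,d\log p+\mathbb E\Big[\frac12\iint v^{[1]}dF\,dF+\int\chi\,dF\Big].\tag{3.4}$$
The first term is $O(1+\log(1/\eta))$, since $\partial_s\log p$ is bounded.

From $|\partial_s^j\psi_1|\le C(\eta+|s|)^{-j-1}$ and (3.1), we get
$$|v^{(j)}(x)|\le\frac{\Lambda^C\Delta^2}{M|x-w|^{j+1}}\qquad(0\le j\le3).$$
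Consequently,
$$|\chi'(x)|\le\frac{\Lambda^C}{M\eta^2}\frac{\operatorname{Im}w}{|x-w|^2},\qquad|\partial_x\partial_{x'}v^{[1]}|\le\frac{\Lambda^C}{M\eta^2}\frac{(\operatorname{Im}w)^2}{|x-w|^2|x'-w|^2}.$$
To check the second bound, suppose $|x-w|\le|x'-w|$. If $|x-x'|\le|x'-w|/2$, the left side is at most the maximum of $|v'''|$ between $x$ and $x'$. Otherwise use
$$\partial_x\partial_{x'}v^{[1]}=\frac{v'(x)+v'(x')}{(x-x')^2}-2\,\frac{v(x)-v(x')}{(x-x')^3}.$$

The function $F((x,\infty))$ differs from $D(x)$ by at most $k$. Integrate by parts in each variable in the last two terms of (3.4). A constant may be subtracted from $F((x,\infty))$, since $\chi$ and $v^{[1]}$ vanish at infinity. By (3.2), these terms are at most $\Lambda^C\,\mathbb E(\Xi^2+\Xi)/(M\eta^2)$ in absolute value. ∎

**Lemma 3.3.** *Fix a sufficiently large constant $C_1$, and put $\eta_0=\Lambda^{C_1}/M$. If $M\ge\Lambda^{2C_1+2}$, then*
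$$\Gamma(\eta_0)=-\log(\Delta\eta_0)+O(\log\Lambda).$$

*Proof.* Write $z=z_{\eta_0}$, $w=w_{\eta_0}$, $\omega=\omega_z$ and $r=\Delta\eta_0$. We now use the gas on $E$ with only the fixed charges $y$.

For the upper bound, put $B(x)=(r/|x-w|)^{a'}$. The inequalities of Hölder and Jensen give
$$\Gamma(\eta_0)\le\int\log\rho_Y\,d\omega\le\log\int_E\rho_YB\,dx+\int\log\frac{d\omega/dx}B\,d\omega .$$
A dyadic decomposition around $\tanh t$ shows that $n\int B\,d\mu\le CM\eta_0$. So $\int_E\rho_YB\,dx\le C\Lambda^{C_1}$ by (2.1) and (3.2). By (3.1), the last integrand is at most
$$-\log r+C\big(1+|s|+\log(1+|s|/\eta_0)\big).$$
Its integral is at most $-\log r+C$, because $\sinh s/\eta_0$ has the Cauchy law. This proves the upper bound.

For the lower bound, let $A'=\{|s|\le\Lambda\eta_0\}$ and $A=\{|s|\le2\Lambda\eta_0\}$, viewed as intervals in $E$. Note that $\Lambda\eta_0\le M^{-1/2}$ and $|A|\asymp\Lambda r$. We work on an event $\{\Xi\le C\Lambda\}$ of probability at least $1/2$.

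Apply (2.1) at $w_{\Lambda\eta_0}$ to bump functions. It shows that $A$ contains at most $C\Lambda^{C_1+1}$ particles. It also shows that each component of $A\setminus A'$ contains at least $c\Lambda^{C_1+1}-C\Lambda$ particles. This number is positive if $C_1$ is large enough. So almost every $x\in A'$ lies between consecutive particles $x_i<x_j$ that belong to $A$.

We claim that on $(x_i,x_j)$ the function
$$\varphi(x)-\log(x-x_i)-\log(x_j-x)$$
has second derivative at most $CM/\Delta^2$. Let $0\le\chi\le1$ be a smooth cutoff on $E$, equal to one for $|s|\le1$ and to zero for $|s|\ge2$, and extended by zero. Split the charges into three groups.

- The fixed charges and the other particles, weighted by $\chi$, have a concave potential.
- The potential of $-n\chi\mu$ has second derivative $O(M/\Delta^2)$, by scaling.
- The potential of $(1-\chi)(\sum_l\delta_{x_l}-n\mu)$ has second derivative $O(\Xi/\Delta^2)$, by (2.1) at $w_1$.

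This proves the claim. Since $|A|^2M/\Delta^2\le C$, comparison with the endpoint values gives
$$\varphi(x)\ge\min(\varphi_i,\varphi_j)+\log\frac{(x-x_i)(x_j-x)}{x_j-x_i}-C.$$
The fraction is at least half the distance from $x$ to the nearest particle in $A$. The measure $\omega'=\omega(\cdot\mid A')$ has density at most $C/r$ in $x$. In view of the particle count, it follows that
$$\int\varphi\,d\omega'\ge\min_{x_i\in A}\varphi_i+\log r-C\log\Lambda .$$

Next, $\omega(E\setminus A')\asymp1/\Lambda$, and (3.2) applies to $\omega$ conditioned on $A'$ or on its complement. Hence $\int\varphi\,d\omega=\int\varphi\,d\omega'+O(1)$. Finally, (1.5), (1.6) and (3.3) give
$$|A|\,e^{\Gamma(\eta_0)}\ge\mathbb E\sum_{x_i\in A}\frac{\exp\beta(\int\varphi\,d\omega-\varphi_i)}{|z-x_i|^\beta}\ge\Lambda^{-C},$$
because $|z-x_i|\le C\Lambda r$ on $A$. ∎

*Proof of Theorem 3.1.* Take $C_1$ at least as large as the exponent in Lemma 3.2, and put $C_0=2C_1+2$. Integrating Lemma 3.2 from $\eta_0$ to $1$ and using Lemma 3.3, we get
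$$\Gamma(1)=\Gamma(\eta_0)+\frac\beta2\log\eta_0+O(1)=-\log\Delta+\Big(1-\frac\beta2\Big)\log M+O(\log\Lambda).$$
By (3.3), $\Gamma(1)=\log\Pi(t\mid Y)-\log\Delta+\beta V_Y(t)+O(1)$. ∎

## 4. Outliers for $\beta\ne2$

For $\beta>2$, the activity $M^{1-\beta/2}$ is summable over the scales.

**Theorem 4.1.** *Assume (1.1), $\beta>2$ and $1<R<\infty$. Then $\mathbb EN_n^j$ is bounded in $n$ for every $j$, and $\liminf_n\mathbb P(N_n\ge1)>0$. Moreover,*
$$\mathbb P\big(M(\tau)>\lambda\text{ for some }\tau\in Y_n\big)\le C\lambda^{1-\beta/2}(\log\lambda)^C\qquad(\lambda\ge3).\tag{4.1}$$

In particular, for fixed $\varepsilon>0$, an eigenvalue lies outside $[-1-\varepsilon,1+\varepsilon]$ with probability at most $n^{1-\beta/2+o(1)}$.

*Proof.* Let $M_*$ be the maximum of $3$ and the values $M(\tau)$, $\tau\in Y_n$. Corollary 2.3 gives
$$N_n\le C(Z_*+\log M_*)\log M_*.\tag{4.2}$$
Let $\lambda$ be large. If $\lambda<M_*\le2\lambda$ and $Z_*\le(\log\lambda)^2$, then $N_n\le C(\log\lambda)^3$. The set $\{\lambda<M\le2\lambda\}$ has bounded length. So (1.7) and Theorem 3.1 give
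$$\mathbb P(\lambda<M_*\le2\lambda)\le C\lambda^{1-\beta/2}(\log\lambda)^C+Ce^{-\beta(\log\lambda)^2/2}.$$
Summing dyadically proves (4.1), and then (4.2) bounds the moments.

Theorem 3.1, with $Y=\emptyset$ and a fixed large $\lambda$, also gives $\int_T\Pi(t\mid\emptyset)\,dt\ge c$. Hence $\mathbb P(N_n=1)\ge c\,\mathbb P(N_n=0)$. ∎

For $\beta<2$ the activity is large, and it is balanced by the repulsion of the outliers.

**Theorem 4.2.** *Assume (1.1), $0<\beta<2$ and $1<R<\infty$. Then, in probability,*
$$\frac{N_n}{(\log n)^2}\longrightarrow\frac{(2-\beta)\kappa}{2\pi^2\beta}.$$
*For every continuous $f$ on $[-R,R]$ that vanishes in a neighborhood of $E$, in probability,*
$$\frac1{\log n}\sum_if(x_i)\longrightarrow\frac{2-\beta}{\pi^2\beta}\int_{1<|y|<R}f(y)\sqrt{\frac{R^2-1}{R^2-y^2}}\,\frac{dy}{y^2-1}.\tag{4.3}$$

*Proof.* Fix $u\in(-1/2b,1/2a)$, and put
$$t_n=u\log n,\qquad\mathfrak m(u)=\min(1-2au,1+2bu),\qquad\xi_n=\frac1{\log n}\sum_{\tau\in Y_n}\delta_{\tau-t_n}.$$
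Write $\mathfrak m=\mathfrak m(u)$. Let $T_\infty=T$ if $u=0$, and $T_\infty=\mathbb R$ otherwise.

The event $\{Z_*\le\log n\}$ has probability tending to one. On it, $N_n\le C(\log n)^2$, and $\xi_n$ gives mass at most $C$ to every unit interval. If $t\in T$, $|t-t_n|$ is bounded and $\#Y\le(\log n)^3$, then Theorem 3.1 gives
$$\log\Pi(t\mid Y)=\beta\big(\gamma\mathfrak m\log n-V_Y(t)\big)+o(\log n).$$

Fix $H,\varepsilon>0$. Applying (1.7) to indicator functions gives the following two bounds on the event $\{N_n\le(\log n)^3\}$.

(i) The expected number of $\tau\in Y_n$ with $|\tau-t_n|\le H$ and $V_{Y_n\setminus\{\tau\}}(\tau)>(\gamma\mathfrak m+\varepsilon)\log n$ is at most $2Hn^{-\beta\varepsilon/2}$.

(ii) The expected measure of the set of $t\in T$ with $|t-t_n|\le H$ and $V_{Y_n}(t)<(\gamma\mathfrak m-\varepsilon)\log n$ is at most $2(\log n)^3n^{-\beta\varepsilon/2}$.

Let $H\to\infty$ and $\varepsilon\to0$ sufficiently slowly with $n$. We obtain events of probability tending to one on which $Z_*\le\log n$, there is no point as in (i), and the measure in (ii) is $o(1)$. Choose any sequence of configurations in these events, and let $\xi$ be a vague limit point of $\xi_n$. It suffices to identify $\xi$.

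The measure $\xi$ is supported in $T_\infty$ and has uniformly bounded mass on unit intervals. The function $g$ is integrable and decays exponentially, so $g*\xi_n\to g*\xi$ as distributions along the subsequence. By (ii), $g*\xi\ge\gamma\mathfrak m$ almost everywhere on $T_\infty$.

Every point of $\operatorname{supp}\xi$ is a limit of atoms of $\xi_n$. So (i) gives $\min(g,B)*\xi\le\gamma\mathfrak m$ there for every $B$, and hence $g*\xi\le\gamma\mathfrak m$ on $\operatorname{supp}\xi$. Since $g$ is even, and convex and decreasing on $(0,\infty)$, this inequality extends to each complementary interval. Thus $g*\xi\le\gamma\mathfrak m$ on $\mathbb R$, with equality almost everywhere on $T_\infty$.

Consider the Green potential
$$V(\zeta)=\int\log\Big|\coth\frac{\zeta-\tau}2\Big|\,d\xi(\tau).$$
It is nonnegative, vanishes on the boundary of the strip, and increases to $g*\xi(t)$ as $|\theta|\downarrow0$. So it is a bounded harmonic function on the strip minus $T_\infty$, with boundary value $\gamma\mathfrak m$ almost everywhere on $T_\infty$. These data determine $V$. Then $V$ determines $\xi$, whose density is $1/2\pi$ times the jump of the normal derivative.

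If $u\ne0$, then $V=\gamma\mathfrak m(1-2|\theta|/\pi)$, and
$$d\xi=\frac{2\gamma\mathfrak m(u)}{\pi^2}\,dt.\tag{4.4}$$

If $u=0$, then on $\widehat{\mathbb C}\setminus[-R,R]$,
$$V=\gamma\Big(1-\frac1\pi\arg\frac{\Theta-1}{\Theta+1}\Big),\qquad\Theta(z)=\mathrm i\sqrt{R^2-1}\,(1-R^2/z^2)^{-1/2}.$$
Indeed, $\Theta$ takes values in $\mathbb H$. Its boundary values $\pm y\sqrt{(R^2-1)/(R^2-y^2)}$ lie in $(-1,1)$ exactly when $|y|<1$. For $1<|y|<R$, the density of $\xi$ in the variable $y$ is therefore
$$\frac{2\gamma}{\pi^2}\frac{|\Theta'|}{\Theta^2-1}=\frac{2\gamma}{\pi^2}\sqrt{\frac{R^2-1}{R^2-y^2}}\,\frac1{y^2-1}.$$
There are no atoms at $\pm R$, since $V$ is bounded. This proves (4.3).

Finally,
$$\frac{N_n}{(\log n)^2}=\int_{\mathbb R}\frac{\#\big(Y_n\cap[u\log n,u\log n+1)\big)}{\log n}\,du .$$
On $\{Z_*\le\log n\}$, Corollary 2.3 shows that the integrand is bounded and that the part outside $(-1/2b,1/2a)$ is $O(1/\log n)$. By (4.4) and bounded convergence, the limit in probability is
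$$\frac{2\gamma}{\pi^2}\int_{-1/2b}^{1/2a}\mathfrak m(u)\,du=\frac{\gamma\kappa}{\pi^2}.\qquad∎$$

## 5. Outliers for $\beta=2$

At $\beta=2$ the activity has to be determined exactly, and we use the determinantal structure in place of §§2–3. Here (1.3) is integrable also for $R=\infty$, in which case $T=\mathbb R$.

Let $L$ be the convolution operator with kernel
$$L(s,t)=\frac1{4\pi\cosh((s-t)/2)}.$$
Its symbol is $1/(2\cosh\pi\xi)$. Write $L_T$ for its compression to $L^2(T)$. The determinants of this kernel are Cauchy determinants, familiar from log-gases next to a conductor; see [F].

**Theorem 5.1.** *Assume (1.1), $\beta=2$ and $1<R\le\infty$.*

*(1) The variable $(N_n-\mathbb EN_n)/\sqrt{\operatorname{Var}N_n}$ converges in law to a standard Gaussian, and*
$$\mathbb EN_n\sim\frac{\kappa\log n}{3\sqrt3\,\pi},\qquad\operatorname{Var}N_n\sim\Big(\frac4{9\sqrt3\,\pi}-\frac1{3\pi^2}\Big)\kappa\log n,\qquad\mathbb P(N_n=0)=n^{-5\kappa/72+o(1)}.$$

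*(2) In the vague topology, $Y_n$ converges in law to the determinantal process on $T$ with correlation operator $L_T(1+L_T)^{-1}$.*

*(3) If $|t_n|\to\infty$ and $M(t_n)\to\infty$, then $Y_n-t_n$ converges in law to the determinantal process on $\mathbb R$ with kernel $\sinh((s-t)/3)/(\sqrt3\,\pi\sinh(s-t))$.*

Let $H^2$ be the Hardy space of the strip, with the $L^2$ norm over its two boundary lines. Its reproducing kernel is $k_{\zeta'}(\zeta)=1/(4\pi\cosh\frac{\zeta-\bar\zeta'}2)$. For a polynomial $q$ of degree less than $n$, define
$$F_q(\zeta)=\frac{q(z)}{\sinh\zeta}\exp\Big(-n\int\log(z-x)\,d\mu(x)\Big),\qquad z=\coth\zeta .$$
This function is single-valued and holomorphic in the strip. It is $O(e^{-|t|})$, so it belongs to $H^2$. On the real axis and on each boundary line, $|F_q|^2|d\zeta|=|q|^2e^{-2nU}|dz|$. In particular,
$$\|F_q\|^2=2\int_E|q|^2e^{-2nU}dx.$$

Let $\mathsf P_n$ be the orthogonal projection onto the space of all $F_q$. Put $L_n(s,t)=2\langle\mathsf P_nk_t,k_s\rangle$, and regard $L_n$ as an operator on $L^2(T)$. Andréief's identity, applied with the orthonormal polynomials for $e^{-2nU}dx$ on $E$, gives for bounded $\chi$
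$$\mathbb E\prod_{\tau\in Y_n}\chi(\tau)=\frac{\det(1+\chi L_n)}{\det(1+L_n)}=\det\big(1+(\chi-1)L_n(1+L_n)^{-1}\big).\tag{5.1}$$
The diagonal has the extremal description
$$L_n(t,t)=\sup_q\,2|F_q(t)|^2/\|F_q\|^2.\tag{5.2}$$

We need two lemmas. Limits as $M(t)\to\infty$ are uniform in $n$ and $t$.

**Lemma 5.2.** *There are kernels $B_n$ such that $0\le L_n\le L+B_n\le2L$ in the positive semidefinite order, and*
$$|B_n(s,t)|\le C(1+|s-t|)e^{-|s-t|/2}.$$
*If $|s-t|$ stays bounded and $M(t)\to\infty$, then $B_n(s,t)\to0$. Moreover, $\int_{\{M<1\}}L_n(t,t)\,dt\le C$.*

*Proof.* Put $\vartheta(u)=2\pi n\mu([\tanh u,1])$. The boundary values $F_\pm(u)=F_q(u\pm\mathrm i\pi/2)$ satisfy $F_+=-e^{\mathrm i\vartheta}F_-$. So every $F_q$ is fixed by the self-adjoint unitary
$$\mathsf J(F_+,F_-)=(-e^{\mathrm i\vartheta}F_-,\,-e^{-\mathrm i\vartheta}F_+)$$
on the $L^2$ space of the boundary. Hence $2\mathsf P_n\le1+\mathsf J\le2$, and we take $B_n(s,t)=\langle\mathsf Jk_t,k_s\rangle$.

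The bound on $B_n$ follows from $|k_t(u\pm\mathrm i\pi/2)|\le Ce^{-|u-t|/2}$. Since $|\vartheta'|\asymp M$ and $|\vartheta''|\le CM$, an integration by parts on bounded ranges of $u-t$ proves the convergence to zero.

For the last assertion, let $f=|q|e^{-nU}$ with $\int_Ef^2dx=1$. The reproducing kernel gives $|F_q(\zeta)|^2\le1/(2\pi\cos\theta)$. As $|\operatorname{Im}z|=|\sin\theta|\cos\theta/|\sinh\zeta|^2$, we get $f(z)^2\le1/(2\pi|\operatorname{Im}z|)$.

Let $\ell=n^{-1/a}$ and $1<y\le1+3\ell$. Jensen's formula and (1.2) give
$$\log f(y)\le\frac1{2\pi}\int_0^{2\pi}\log f(y+\ell e^{\mathrm i\alpha})\,d\alpha+n\int\log^+\frac\ell{|x-y|}\,d\mu(x)\le-\frac12\log\ell+C.$$
By (5.2), $L_n(t,t)\,dt\le C|dy|/\ell$ on the positive part of $\{M<1\}$. The negative part is treated in the same way. ∎

**Lemma 5.3.** *$\liminf L_n(t,t)\ge1/4\pi$ as $M(t)\to\infty$.*

This lemma is proved in the Appendix.

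*Proof of Theorem 5.1.* The operator $G_n=L+B_n-L_n$ satisfies $0\le G_n\le2L\le1$. By the two lemmas, its diagonal is bounded and tends to zero as $M(t)\to\infty$.

(1) Let $e_n$ be the indicator of $T\cap\{M\ge1\}$, a set of measure $\kappa\log n+O(1)$. Then
$$\operatorname{Tr}e_nG_ne_n=o(\log n),\qquad\|e_nB_ne_n\|_{HS}^2=o(\log n),$$
$$\|L_n-e_nL_ne_n\|^2_{HS}\le2\operatorname{Tr}(1-e_n)L_n\le C.$$
It follows that $\|L_n-e_nLe_n\|_{HS}^2=o(\log n)$. The diagonal estimates also give $\operatorname{Tr}L_n\sim\kappa\log n/4\pi$. Both operators have norm at most one and Hilbert–Schmidt norm $O(\sqrt{\log n})$. Therefore, for each $j\ge1$,
$$\operatorname{Tr}L_n^j=\operatorname{Tr}(e_nLe_n)^j+o(\log n)=\frac{\kappa\log n}{2\pi}\int\frac{d\xi}{(2\cosh\pi\xi)^j}+o(\log n).$$
The last equality uses the exponential decay of $L(s,t)$. Polynomial approximation of $f(\lambda)/\lambda$ now gives
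$$\frac{\operatorname{Tr}f(L_n)}{\kappa\log n}\longrightarrow\frac1{2\pi}\int f\Big(\frac1{2\cosh\pi\xi}\Big)d\xi$$
for every $f\in C^1[0,1]$ with $f(0)=0$.

By (5.1), $N_n$ has the law of a sum of independent Bernoulli variables with parameters $\lambda/(1+\lambda)$, where $\lambda$ runs over the eigenvalues of $L_n$. So $-\log\mathbb P(N_n=0)$, $\mathbb EN_n$ and $\operatorname{Var}N_n$ correspond to $f=\log(1+\lambda)$, $\lambda/(1+\lambda)$ and $\lambda/(1+\lambda)^2$, respectively.

The integrals follow from the residue formula
$$\frac1{2\pi}\int\frac{e^{\mathrm it\xi}\,d\xi}{2\cos\alpha+2\cosh\pi\xi}=\frac{\sinh(\alpha t/\pi)}{2\pi\sin\alpha\,\sinh t}\qquad(0<\alpha<\pi).\tag{5.3}$$
Letting $t\to0$ and integrating in $s=2\cos\alpha$, we get
$$\mathcal P(s):=\frac1{2\pi}\int\log\Big(1+\frac s{2\cosh\pi\xi}\Big)d\xi=\frac18-\frac{\arccos^2(s/2)}{2\pi^2}\qquad(0\le s<2).$$
The three limits are $\mathcal P(1)=5/72$, $\mathcal P'(1)$ and $\mathcal P'(1)+\mathcal P''(1)$, which are the stated constants. The variance diverges, so Lindeberg's theorem gives the Gaussian limit.

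(2), (3) Translate by $t_n$, with $t_n=0$ in case (2), and extend the operators by zero to $L^2(\mathbb R)$. For a bounded interval $A$,
$$\|G_n1_A\|_{HS}^2\le\operatorname{Tr}1_AG_n1_A\to0,\qquad\|B_n1_A\|_{HS}\to0 .$$
So $L_n$ converges strongly to $L_T$ in case (2), and to $L$ in case (3).

The positive operators $1_AL_n(1+L_n)^{-1}1_A$ therefore converge strongly. They are dominated by the trace class operator $2\cdot1_AL1_A$, so they converge in trace norm. Hence (5.1) converges whenever $\chi-1$ has compact support, which proves convergence in law. The kernel in (3) is (5.3) with $\alpha=\pi/3$. ∎

## 6. Concluding remarks

### 6.1. The operator norm

Assume (1.1) and $1<R<\infty$. The norm $\max_i|x_i|$ tends in probability to $1$ if $\beta>2$, by (4.1), and to $R$ if $\beta<2$, by (4.3). For $\beta=2$ and $1<r<R$, the probability that the norm is at most $r$ tends to a gap probability of the process in Theorem 5.1 (2). This limit lies strictly between $0$ and $1$. Thus the model reproduces the norm of its limiting variable exactly when $\beta>2$.

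### 6.2. Dependence on $R$

The entropy limit in [HPU, Proposition 6.2] does not depend on $R$. Theorem 5.1 measures the dependence at a finer order. The law $\lambda_n(Q_\mu;1)$ is $\lambda_n(Q_\mu;R)$ conditioned on $N_n=0$. So, under (1.1) and for every $R>1$, their relative entropy satisfies
$$S\big(\lambda_n(Q_\mu;1),\lambda_n(Q_\mu;R)\big)\sim\frac{5\kappa}{72}\log n .$$
For the semicircle law the coefficient is $5/108$.

### 6.3. Unitary random matrices

Let $\mu$ be supported on a proper arc of the circle, with a density of the form (1.1) in the rescaled angle. Choose a Möbius map $\phi$ from the extended line to the circle that takes $E$ to this arc. We have
$$|\phi(x)-\phi(y)|^2=|\phi'(x)|\,|\phi'(y)|\,|x-y|^2 .$$
Consider the eigenvalue law of the unitary model $\lambda_n^{\mathrm U}(Q_\mu)$ of [HPU]. The Vandermonde factor, the potential and the Jacobian contribute $|\phi'(x_i)|$ to the powers $n-1$, $-n$ and $1$. These cancel, so the law becomes (1.3) with $\beta=2$ and $R=\infty$. Theorem 5.1 therefore applies. The eigenvalues in the complementary arc converge, without any shift, to the stationary process of part (3).

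### 6.4. Cases not treated

We have not treated supports with several components, or the special unitary model. The fluctuations of $N_n$ for $\beta<2$, and the existence of a limit law of $N_n$ for $\beta>2$, are also left open.

## Appendix A. Proof of Lemma 5.3

Fix $\varepsilon>0$. The probability measure $\sigma_*=\frac12\omega_\infty+\frac14(\delta_1+\delta_{-1})$ satisfies $e^{-2U^{\sigma_*}}\le2|1-x^2|^{-1/2}$ on $\mathbb R$. Contract it slightly towards $0$ and then mollify it. By Jensen's inequality, we obtain a smooth probability measure $\sigma$, compactly supported in $(-1,1)$, with
$$\int_Ee^{-2U^\sigma}dx\le2\pi+\varepsilon .$$

Let $\sigma_t$ be the image of $\sigma$ under $\tanh u\mapsto\tanh(u+t)$. If $M(t)$ is large, then $\nu=n\mu-\sigma_t$ is a positive measure of mass $n-1$. Its density satisfies $\nu'\asymp np$ and $|\nu''|\le Cnp/(1-x^2)$.

Divide $E$, from left to right, into intervals $I_1,\dots,I_{n-1}$ of $\nu$-measure one. Let $\alpha_j$ be the $\nu$-median of $I_j$. Put $q=\prod_j(x-\alpha_j)$ and
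$$\mathcal E=\log|q|-U^\nu=\sum_j\mathcal E_j,\qquad\mathcal E_j(x)=\int_{I_j}\log\frac{|x-\alpha_j|}{|x-y|}\,d\nu(y).$$
By (1.4), $|F_q(\zeta)|$ is a constant multiple of $e^{\mathcal E(z)}A(\zeta-t)$, where $A(\zeta)=e^{-U^\sigma(\coth\zeta)}/|\sinh\zeta|$. We have $A(0)=1$ and $\int A(s+\mathrm i\pi/2)^2ds\le2\pi+\varepsilon$. By (5.2),
$$L_n(t,t)\ge\frac{e^{2\mathcal E(\coth t)}}{\int A(s+\mathrm i\pi/2)^2\,e^{2\mathcal E(\tanh(t+s))}\,ds}.\tag{A.1}$$

To estimate $\mathcal E$, write $\hat j=\min(j,n-j)$. For $j\ge n/2$,
$$1-\alpha_j\asymp(\hat j/n)^{1/a},\qquad|I_j|\asymp(1-\alpha_j)/\hat j,$$
and symmetric estimates hold for $j\le n/2$. Adjacent intervals have comparable lengths. The barycenter of $\nu$ on $I_j$ is within $C|I_j|/\hat j$ of $\alpha_j$. So, whenever $\operatorname{dist}(x,I_j)\ge c|I_j|$, Taylor's formula gives
$$|\mathcal E_j(x)|\le C\big(r_j/\hat j+r_j^2\big),\qquad r_j=|I_j|/|x-\alpha_j| .$$

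Let $x\in I_i$ and $|i-j|\ge2$, and put $c_0=\min(1/a,1/b,1/2)$. The estimates above give
$$r_j\le\frac C{|i-j|}\quad\text{if }|i-j|\le\hat i/2,\qquad r_j\le\frac C{\hat j}\min(1,\hat j/\hat i)^{c_0}\quad\text{otherwise}.$$
Summing over $j$, we obtain
$$\sum_{|j-i|>J}|\mathcal E_j(x)|\le C\big(J^{-1}+\hat i^{\,-c_0}\big)\qquad(J\ge1).\tag{A.2}$$
For $|j-i|\le1$ we have $\mathcal E_j(x)\le C$, since $\int_{I_j}\log|x-y|\,d\nu(y)\ge\log|I_j|-C$. Thus $\mathcal E\le C$ on $E$.

At $x=\coth t$, the bound $r_j\le C\hat j^{-1}\min(1,\hat j/M(t))^{c_0}$ holds for all $j$. Hence the numerator of (A.1) tends to one.

Now let $x=\tanh(t+s)\in I_i$ with $s$ bounded. Then $\hat i\to\infty$ as $M(t)\to\infty$. For fixed $J$, the intervals $I_j$ with $|j-i|\le J$, rescaled by $|I_i|$, converge to unit intervals carrying Lebesgue measure. For unit intervals, Euler's product for the cosine and Stirling's formula give
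$$\sum_{j\in\mathbb Z}\Big(\log\big|y-j+\tfrac12\big|-\int_{j-1}^j\log|y-y'|\,dy'\Big)=\log|2\cos\pi y| .$$
Together with (A.2), this shows that
$$e^{2\mathcal E(x)}=4\cos^2\big(\pi\nu([-1,x])\big)+o(1),$$
uniformly for bounded $s$.

On bounded ranges of $s$, the phase has first derivative $\asymp M(t)$ and second derivative $O(M(t))$. So the right side tends weakly to $2$. Since $e^{2\mathcal E}$ is bounded on $E$, the denominator of (A.1) has upper limit at most $2(2\pi+\varepsilon)$. Letting $\varepsilon\to0$ proves the lemma. ∎

## References

[A] Y. Ameur, Repulsion in low temperature β-ensembles, arXiv:1701.04796.

[AJ] Y. Ameur and E. Jahic, Szegő type correlations for two-dimensional outpost ensembles, arXiv:2603.06191.

[AMR] Y. Ameur, F. Marceca and J. L. Romero, Gaussian beta ensembles: the perfect freezing transition and its characterization in terms of Beurling–Landau densities, arXiv:2205.15054.

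[BG] G. Borot and A. Guionnet, Asymptotic expansion of β matrix models in the one-cut regime, Comm. Math. Phys. 317 (2013), 447–483.

[BMP] P. Bourgade, K. Mody and M. Pain, Optimal local law and central limit theorem for β-ensembles, arXiv:2103.06841.

[BGZ] R. Butez and D. García-Zelada, Extremal particles of two-dimensional Coulomb gases and random polynomials on a positive background, arXiv:1811.12225.

[BGNW] R. Butez, D. García-Zelada, A. Nishry and A. Wennman, Universality for outliers in weakly confined Coulomb-type systems, arXiv:2104.03959.

[C] T. Claeys, Birth of a cut in unitary random matrix ensembles, Int. Math. Res. Not. (2008).

[FGSW] C. Fan, A. Guionnet, Y. Song and A. Wang, Convergence of eigenvalues to the support of the limiting measure in critical β matrix models, arXiv:1402.1796.

[F] P. J. Forrester, *Log-Gases and Random Matrices*, Princeton Univ. Press, 2010.

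[HMP] F. Hiai, M. Mizuo and D. Petz, Free relative entropy for measures and a corresponding perturbation theory, J. Math. Soc. Japan 54 (2002), 679–718.

[HPU] F. Hiai, D. Petz and Y. Ueda, Inequalities related to free entropy derived from random matrix approximation, arXiv:math/0310453.

[J] K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, Duke Math. J. 91 (1998), 151–204.

[K] P. Koosis, *Introduction to $H_p$ Spaces*, 2nd ed., Cambridge Univ. Press, 1998.

[L] L. H. Loomis, A note on the Hilbert transform, Bull. Amer. Math. Soc. 52 (1946), 1082–1086.

[NZ] X. X. Nguyen and H. Zessin, Integral and differential characterizations of the Gibbs process, Math. Nachr. 88 (1979), 105–115.

[T] V. Totik, *Weighted Approximation with Varying Weight*, Lecture Notes in Math. 1569, Springer, 1994.
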